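\documentclass[preprint,amsmath,amssymb]{revtex4}

\newcommand{\eps}{\varepsilon}
\providecommand{\qed}{\hfill\mbox{\rule{.07in}{.1in}}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\begin{document}

\title{An elementary approach to the singular limit of primary canards
in a three time scale model}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In their study of mixed-mode oscillations in a three time scale model, Jalics,
Krupa and Rotstein rely on a theorem stating that a continuous family of primary
canards gives rise to a singular canard in the singular limit. Their proof tracks
slow manifolds through a sequence of center manifold reductions. We replace it by
a few scalar differential inequalities and the Arzel\`a--Ascoli theorem. Under
their standing assumption $-b>a>0$ on the coefficients, the limit begins with the
special solution of the rescaled system and ends in its repelling manifold. It is
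either one orbit or two orbits joined at the equilibrium. The second possibility
is not discussed in the original proof. We exclude it when the equilibrium is of
oscillatory type, and also whenever $a\le -b/2$ or $64|a+b|^3\ge |b|$, which
covers the neuronal parameter values. We do not exclude it in the remaining cases.
\end{abstract}

\maketitle

\textbf{A primary canard crosses from an attracting slow manifold to a repelling
one without oscillating, and it can mark the boundary between mixed-mode
oscillations and spiking. For a three time scale model derived from a neuron of
the entorhinal cortex, we show that the speed of such a trajectory near the fold
is bounded, after rescaling, independently of the ratio of the time scales. This
bound allows us to pass to the singular limit without continuing any slow manifold
into the fold region.}

\section{Introduction}\label{sec-intro}

Mixed-mode oscillations (MMOs) are patterns in which small oscillations alternate
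with large excursions. In systems with several time scales they are often
organized by canards; see \cite{Desroches12} for a survey. Canards were first
studied by non-standard analysis \cite{Benoit81}, and later by blow-up and center
manifold theory \cite{Dumortier96,Krupa01,Szmolyan01}. Three time scales are
considered in \cite{KPK08}, and an equilibrium close to the fold in
\cite{Guckenheimer08}.

Jalics, Krupa and Rotstein \cite{JKR08} reduced a biophysical model of a neuron to
the three time scale system \eqref{eq-model} below. (See also \cite{JKR10}; our
references are to the preprint \cite{JKR08}.) Their main result, Theorem~1, concerns
a continuous family of primary canards. It asserts that in the limit $\eps\to0$
there is a singular canard: the special solution, which comes in from infinity at
an algebraic rate, continues to a repelling manifold $M^r_{2D}$. Their proof is the
only one known to us. It constructs a super-slow manifold by a modification of
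Fenichel theory, and follows it into the fold region by two nested center manifold
reductions of a four dimensional system. It then treats the repelling side in the
same way and passes to the limit in the resulting manifolds.

We estimate the canard itself instead. Its rescaled speed, and two related
quantities, satisfy linear differential inequalities. They are at most polynomially
large in $1/\eps$, and they have a time of order $1/\eps$ in which to relax
exponentially. Hence they become bounded, and the limit can be taken by compactness.
No result of \cite{JKR08} is assumed, and the proof of our Theorem~\ref{thm-main}
uses invariant manifolds only through the definitions in its statement.

One point needs care. A limit of connecting orbits can break into two orbits if the
trajectories linger near an equilibrium. The argument in \cite{JKR08} does not bound
the time spent in the fold region and does not discuss this possibility. We obtain
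the connection, broken or not, in the whole range $-b>a>0$. We prove that it is
unbroken when the equilibrium is of oscillatory type, which is the situation
described in \cite{JKR08}. We also prove that it is unbroken, with no assumption on
the equilibrium, if $a\le -b/2$ or $64|a+b|^3\ge|b|$. Both inequalities hold for the
coefficients derived there from the neuron. If both fail and the equilibrium has two
positive eigenvalues, we have not been able to rule out a break.

Several ingredients are borrowed. The rescaling, the coordinates at infinity, the
special solution and the polynomial solution that suggests our variables come from
\cite{JKR08}. Recognizing invariant manifolds at infinity by algebraic growth is
familiar from \cite{Wechselberger02,Kristiansen20}. A quadratic Lyapunov function is
used along canards of a folded node in \cite{Berglund12}, and the weighted integral
in Section~\ref{sec-break} is a relative of the Melnikov integral of \cite{Krupa01}.
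Passing to an entire solution by means of a priori bounds is a standard device.

The paper is organized as follows. Section~\ref{sec-model} contains the equations and
definitions. In Sections~\ref{sec-var}--\ref{sec-limit} we prove the theorem, and in
Section~\ref{sec-break} we derive the conditions on $a$ and $b$ just mentioned.
Section~\ref{sec-disc} is a short discussion.

\section{The model}\label{sec-model}

\subsection{Model equations}

The system studied in \cite{JKR08} is
\begin{equation}\label{eq-model}
\dot X=-Y+X^2+D_1X^3,\qquad \dot Y=\eps^2(X-Z),\qquad
\dot Z=\eps(\eps\mu+aX+bZ),
\end{equation}
where $D_1$, $a$ and $b$ are fixed and $-b>a>0$. Our $\mu$ is called $\bar\mu$
there. The neuronal values are $a\approx0.427$, $b\approx-0.942$ and $D_1=-0.4$.
Setting $(X,Y,Z)=(\eps x,\eps^2y,\eps z)$ and rescaling time by $\eps$, we obtain
\begin{equation}\label{eq-eps}
x'=F(x)-y,\qquad y'=x-z,\qquad z'=\mu+ax+bz,
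\end{equation}
with $F(x)=x^2+\eps D_1x^3$. The limiting system is
\begin{equation}\label{eq-zero}
x'=x^2-y,\qquad y'=x-z,\qquad z'=\mu+ax+bz.
\end{equation}
We use the positive constants
\[
\beta=-b,\qquad k=\frac{a}{\beta}<1,\qquad \alpha=\frac{1-k}{2}<\frac12,\qquad
c=-(a+b)=2\alpha\beta .
\]
The only equilibrium of \eqref{eq-zero} is $P=(x_*,x_*^2,x_*)$, where $x_*=\mu/c$.
The linearization at $P$ and its characteristic polynomial are
\begin{equation}\label{eq-char}
A_0=\begin{pmatrix}2x_*&-1&0\\1&0&-1\\a&0&b\end{pmatrix},\qquad
p(\lambda)=\lambda(\lambda+\beta)(\lambda-2x_*)+\lambda+c .
\end{equation}
We say that $P$ is of \emph{oscillatory type} if $A_0$ has a pair of non-real
eigenvalues.

\subsection{Primary and singular canards}\label{sec-def}

Let $V$ be the cube $|X|,|Y|,|Z|\le\delta$, where $\delta>0$ is fixed and small;
$6|D_1|\delta\le1$ is enough. As in \cite{JKR08}, a \emph{primary canard} arrives
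along the attracting slow manifold, crosses $V$ with $\dot X>0$, and goes on along
the repelling slow manifold. Along these manifolds $Z$ relaxes to $kX+O(\eps)$ and
$Y=X^2+D_1X^3+O(\eps)$. So the canard enters and leaves $V$ through the faces
$X=\mp\delta$, at heights $Y\ge\delta^2/2$ if $\eps$ is small. Let $t_-$ and $t_+$
be the times of entry and exit. The only properties we use are
\begin{equation}\label{eq-hyp}
\begin{gathered}
x'>0,\quad |x|,|z|\le\delta/\eps,\quad |y|\le\delta/\eps^2
\quad\mbox{on }[t_-,t_+],\\
x(t_-)<0<x(t_+),\qquad y(t_\pm)\ge\delta^2/(2\eps^2).
\end{gathered}
\end{equation}

A \emph{special solution} is a solution of \eqref{eq-zero} that grows at most
polynomially and satisfies $x\to-\infty$ as $t\to-\infty$. We will show that there
is at most one, up to time translation, and we denote it by $\gamma_\mu$.

The manifold $M^r_{2D}$ is defined in the coordinates $\sigma=1/\sqrt y$,
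$\tilde x=\sigma x$, $\tilde z=\sigma z$. In these coordinates \eqref{eq-zero} reads
\begin{equation}\label{eq-inf}
\begin{split}
\tilde x'&=\sigma^{-1}(\tilde x^2-1)-\tfrac12\sigma(\tilde x-\tilde z)\tilde x,\\
\sigma'&=-\tfrac12\sigma^2(\tilde x-\tilde z),\\
\tilde z'&=\sigma\mu+a\tilde x+b\tilde z-\tfrac12\sigma(\tilde x-\tilde z)\tilde z .
\end{split}
\end{equation}
After multiplication by $\sigma$ this vector field has the line of equilibria
$\tilde x=1$, $\sigma=0$, and $M^r_{2D}$ is any center manifold of that line. Thus,
near the point $(\tilde x,\sigma,\tilde z)=(1,0,k)$, it is a locally invariant $C^1$
graph $\tilde x=h(\sigma,\tilde z)$ with $h(0,k)=1$.

There is a \emph{singular canard} if $\gamma_\mu$ continues to $M^r_{2D}$. As
explained in the introduction, we distinguish two ways in which this can happen. The
singular canard is \emph{unbroken} if $\gamma_\mu(t)\in M^r_{2D}$ for all large $t$.
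It is \emph{broken} if $\gamma_\mu(t)\to P$ as $t\to\infty$, and a second solution
tends to $P$ as $t\to-\infty$ and lies in $M^r_{2D}$ for all large $t$.

\section{Analysis of the singular limit}\label{sec-analysis}

\subsection{A change of variables}\label{sec-var}

Along a solution of \eqref{eq-eps} or \eqref{eq-zero} let
\[
u=x'=F(x)-y,\qquad w=z-kx,\qquad r=u'+\beta u .
\]
Since $y'=2\alpha x-w$, $z'=\mu-\beta w$ and $2\alpha+k=1$, differentiation gives
\begin{align}
u'&=F'(x)u-2\alpha x+w,\label{eq-u}\\
w'&=\mu-\beta w-ku,\label{eq-w}\\
r'&=F'(x)r-cx+F''(x)u^2-u+\mu .\label{eq-r}
\end{align}

\begin{rem}
{\rm For $\eps=0$ and $\mu=k\alpha=-a(a+b)/(2b^2)$, equations \eqref{eq-u} and
\eqref{eq-w} have the solution $u\equiv\alpha$, $w\equiv0$. This is the polynomial
singular canard of \cite{JKR08}.}
\end{rem}

\subsection{Uniqueness of the special solution}

\begin{prop}\label{prop-special}
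System \eqref{eq-zero} has at most one special solution, up to time translation.
\end{prop}
{\bf Proof}
Along a special solution put $v=u-\alpha$ and $\nu=\mu-k\alpha$, so that
\[
v'=2xv+w,\qquad w'=\nu-\beta w-kv .
\]
While $x\le-\beta/4$, the energy $E=kv^2+w^2$ satisfies
\[
E'=4kxv^2-2\beta w^2+2\nu w\le-\beta E+\nu^2/\beta .
\]
As $E$ grows at most polynomially, integration from $-\infty$ gives
$E\le\nu^2/\beta^2$ for all sufficiently negative $t$. Consequently
$v(t)=\int_{-\infty}^t\exp(2\int_s^tx)\,w(s)\,ds$, which tends to $0$ as
$t\to-\infty$. Near $x=-\infty$ we may therefore regard $u$ and $w$ as bounded
functions of $x$, with $u\to\alpha$ and
\[
\frac{du}{dx}=2x+\frac{w-2\alpha x}{u},\qquad
\frac{dw}{dx}=\frac{\mu-\beta w}{u}-k .
\]
For two special solutions, the differences $\hat u=u_1-u_2$ and $\hat w=w_1-w_2$
satisfy
\[
u_1\frac{d\hat u}{dx}=\hat w-A\hat u,\qquad
u_1\frac{d\hat w}{dx}=-\beta\hat w-B\hat u .
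\]
Here $A=(w_2-2\alpha x)/u_2\to+\infty$ as $x\to-\infty$, while
$B=(\mu-\beta w_2)/u_2$ stays bounded. For $H=\hat u^2+\hat w^2$ and sufficiently
negative $x$ it follows that
\[
u_1\frac{dH}{dx}=-2A\hat u^2+2(1-B)\hat u\hat w-2\beta\hat w^2\le-\beta H .
\]
Since $0<u_1<1$ there, $e^{\beta x}H$ is nonincreasing. It is also nonnegative and
tends to $0$ as $x\to-\infty$. Hence $H=0$, and the two orbits coincide.\qed

\subsection{Solutions in $M^r_{2D}$}

\begin{prop}\label{prop-rep}
Suppose that along a solution of \eqref{eq-zero} we have $x\to+\infty$ as
$t\to\infty$, while $u$ and $w$ stay bounded. Then the solution lies in $M^r_{2D}$
for all large $t$.
\end{prop}
{\bf Proof}
Since $y=x^2-u$ and $z=kx+w$, we have $(\tilde x,\sigma,\tilde z)\to(1,0,k)$. Hence
$d=\tilde x-h(\sigma,\tilde z)\to0$. By invariance, the derivative of $d$ along
\eqref{eq-inf} vanishes where $\tilde x=h$. Apart from $\sigma^{-1}(\tilde x^2-1)$,
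all terms of \eqref{eq-inf} are polynomial. Therefore
$d'=\bigl(\sigma^{-1}(\tilde x+h)+O(1)\bigr)d$. So $|d|$ is nondecreasing for large
$t$, and it must vanish.\qed

\subsection{A bound for primary canards}

\begin{prop}\label{prop-bound}
Fix $m>0$ and let $T=\delta/(24\eps)$. There is a constant $C$ such that, for
$|\mu|\le m$ and all sufficiently small $\eps$, every solution of \eqref{eq-eps}
satisfying \eqref{eq-hyp} obeys
\[
0<u\le C,\qquad |w|\le C
\]
while $x$ increases from $-8T$ to $8T$.
\end{prop}
{\bf Proof}
By \eqref{eq-hyp}, $|y'|\le2\delta/\eps$. Within time $3T$ of either endpoint $t_\pm$
we therefore have $\delta^2/(4\eps^2)\le y<F(x)\le2x^2$, and so $|x|>8T$. Thus $x$
covers $[-8T,8T]$ during $[t_-+3T,t_+-3T]$, and it suffices to prove the bounds on
this interval. We may assume $8T>1$.

On $[t_-,t_+]$ we have $1\le F''(x)\le3$, so that $F'(x)$ lies between $x$ and $3x$.
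Moreover $u$, $w$ and $r$ are all $O(\eps^{-3})$. We use the following observation
four times, with $\kappa>0$ and $K$ independent of $\eps$.
\begin{quote}
$(*)$ If $f=O(\eps^{-3})$ on a time interval, and $f'\le-\kappa(f-K)$ wherever $f>K$,
then $f\le K+1$ after the first $T$ units of time.
\end{quote}
Indeed, $e^{\kappa t}\max(f-K,0)$ is nonincreasing, and $\eps^{-3}e^{-\kappa T}\to0$.

\emph{Upper bound for $w$.} Since $u>0$, \eqref{eq-w} gives $w'\le-\beta(w-m/\beta)$.
By $(*)$, $w\le W:=m/\beta+1$ for $t\ge t_-+T$.

\emph{Bound for $u$ where $x\le1$.} If $t\ge t_-+T$, $x\le-1$ and $u>W+1$, then
\eqref{eq-u} gives
\[
u'\le-|x|(u-1)+W\le-(u-W-1).
\]
By $(*)$, $u\le W+2$ from time $t_-+2T$ until $x$ reaches $-1$. For $|x|\le1$ and
$u\ge1$, the same equation gives $du/dx\le W+4$. Hence $u\le3W+10$ until $x$
reaches $1$.

\emph{Bound for $u$ where $x\ge1$.} Let $K=c+m+1$. Since $F''u^2-u\ge-1/4$, equation
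\eqref{eq-r} shows that wherever $r>K$,
\[
r'\ge x(r-c)-m-1\ge r-K .
\]
By $(*)$ in reversed time, $u'+\beta u=r\le K+1$ for $t\le t_+-T$. Together with the
previous step this gives
\[
u\le U:=\max\{3W+10,\,(K+1)/\beta\}\quad\mbox{on }[t_-+2T,t_+-T].
\]

\emph{Lower bound for $w$.} On the last interval $w'\ge-\beta w-m-U$. Applying $(*)$
to $-w$, we find $w\ge-(m+U)/\beta-1$ on $[t_-+3T,t_+-T]$.\qed

\subsection{Convergence to a singular canard}\label{sec-limit}

\begin{thm}\label{thm-main}
Let $-b>a>0$ and let $\mu(\eps)$ be continuous on $[0,\eps_0)$. Suppose that
\eqref{eq-eps} with $\mu=\mu(\eps)$ has a primary canard for every
$\eps\in(0,\eps_0)$.
\begin{description}
\item[(a)] System \eqref{eq-zero} with $\mu=\mu(0)$ has a singular canard, unbroken or
broken, along which $x$ increases. As $\eps\to0$ the primary canards, suitably
translated in time, converge to $\gamma_{\mu(0)}$ uniformly on bounded time intervals.
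\item[(b)] This singular canard is unbroken unless $A_0$ has two positive eigenvalues,
counted with multiplicity. In particular it is unbroken if $P$ is of oscillatory type.
\end{description}
\end{thm}
{\bf Proof}
(a) Take any sequence $\eps_n\to0$ and any real $\xi$, and translate time so that
$x(0)=\xi$ on each canard. By Proposition~\ref{prop-bound}, the bounds $0<u\le C$ and
$|w|\le C$ hold for $|t|\le(8T-|\xi|)/C$, and $T\to\infty$. The canards and their
derivatives are thus uniformly bounded on bounded time intervals. By the
Arzel\`a--Ascoli theorem, a subsequence converges to a solution of \eqref{eq-zero}
defined for all $t$, with
\[
x(0)=\xi,\qquad 0\le x'\le C,\qquad |w|\le C .
\]
This solution grows at most quadratically. In each time direction, either
$|x|\to\infty$ or the solution tends to $P$. Indeed, if the monotone function $x$ has
a finite limit, then the solution is bounded in that direction and $x$ is constant on
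its limit set. By \eqref{eq-zero}, the only orbit with constant $x$ is $P$.

Let $\gamma^-$ and $\gamma^+$ be limits obtained with $\xi=x_*-1$ and $\xi=x_*+1$,
where $x_*=\mu(0)/c$. By monotonicity, $\gamma^-$ cannot tend to $P$ in backward time.
So it is the special solution $\gamma_{\mu(0)}$. Similarly $x\to+\infty$ along
$\gamma^+$, which therefore ends in $M^r_{2D}$ by Proposition~\ref{prop-rep}.

If $x\to+\infty$ along $\gamma^-$ as well, then $\gamma^-$ is an unbroken singular
canard by Proposition~\ref{prop-rep}. Otherwise $\gamma^-$ tends to $P$ in forward
time. Then $\gamma^+$ is not a translate of $\gamma^-$, so it is not special, by
Proposition~\ref{prop-special}. Hence it tends to $P$ in backward time, and we have a
broken singular canard.

Along $\gamma^\pm$ the function $x$ is analytic, nondecreasing and nonconstant, and
thus strictly increasing. The condition $x(0)=x_*-1$ therefore fixes the time
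translation of $\gamma^-$. So $\gamma^-$ does not depend on the subsequence, and the
whole family converges to it.

(b) Suppose that the singular canard is broken. The function $\gamma^+-P$ solves the
linear system whose matrix is $A_0$ with the entry $2x_*$ replaced by $x(t)+x_*$. This
matrix tends to $A_0$ as $t\to-\infty$. Hence, as $j\to\infty$, a subsequence of
$(\gamma^+(t-j)-P)/|\gamma^+(-j)-P|$ converges to a nonzero solution of
$\zeta'=A_0\zeta$. Its first component satisfies $\zeta_1\ge0$ and $\zeta_1'\ge0$ for
all $t$. Also $\zeta_1\not\equiv0$, since otherwise the first two rows of $A_0$ would
give $\zeta\equiv0$.

As $p(0)=c>0$, the polynomial $p$ has a root $-\ell<0$, and its other roots satisfy
$\lambda_1\lambda_2=c/\ell>0$. The function $\zeta_1'+\ell\zeta_1$ solves the second
order linear equation with characteristic roots $\lambda_1,\lambda_2$. It is
nonnegative and not identically zero, so these roots are real. It does not tend to $0$
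as $t\to\infty$, so they are not both negative. Hence both are positive.\qed

\subsection{Conditions on the coefficients that exclude a break}\label{sec-break}

The following supplement to Theorem~\ref{thm-main} requires no knowledge of $\mu(0)$
or of the eigenvalues at $P$.

\begin{prop}\label{prop-break}
In the setting of Theorem~\ref{thm-main} we have $\mu(0)\le1/8$. The singular canard
is unbroken if $64|a+b|^3\ge|b|$, and also if $a\le-b/2$.
\end{prop}
{\bf Proof}
Write $\mu=\mu(0)$. In the broken case $p$ has a root $\lambda>0$. Since
$\lambda+c>2\alpha(\lambda+\beta)$, \eqref{eq-char} gives
$\lambda^2-2x_*\lambda+2\alpha<0$, and so
\begin{equation}\label{eq-xstar}
x_*>\sqrt{2\alpha}=\sqrt{c/\beta}.
\end{equation}
In both cases, therefore, $x$ has a positive or infinite limit along $\gamma_\mu$ as
$t\to\infty$. The weight $\omega(t)=\exp(-2\int_0^tx)$ then decays at least
exponentially in both time directions, whereas $r$ grows at most linearly. For $\eps=0$,
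equation \eqref{eq-r} can be written as
\[
\bigl(\omega\,(r-c/2)\bigr)'=\omega\,(2u^2-u+\mu).
\]
So the right hand side has integral zero over the real line. As $2u^2-u\ge-1/8$, we
conclude that $\mu\le1/8$. In the broken case, $\mu=cx_*$ and \eqref{eq-xstar} now give
$64c^3<\beta$. This proves the first two assertions.

Finally let $a\le-b/2$, that is $2c\ge\beta$, and suppose that the canard is broken.
Then $-\ell$ is the only negative root of $p$, and $\ell>c$ because
$p(-c)=c(\beta-c)(c+2x_*)>0$. The solution $\gamma_\mu$ lies in the one dimensional
stable manifold of the hyperbolic equilibrium $P$. For an analytic vector field, such a
solution is, for large $t$, a convergent power series in $\tau=e^{-\ell t}$ whose
linear coefficient is an eigenvector; see for instance \cite{Cabre05}. Eigenvectors of
$A_0$ have nonzero first component, so
\[
f:=x_*-x=\sum_{n\ge1}f_n\tau^n\qquad\mbox{with }f_1>0 .
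\]
From \eqref{eq-zero} we have $y''+\beta y'=x'+cx-\mu$ and $y=x^2-x'$. Hence
$p(d/dt)f=-(f^2)''-\beta(f^2)'$, which means that
\[
-p(-n\ell)\,f_n=n\ell\,(n\ell-\beta)\sum_{i=1}^{n-1}f_if_{n-i},\qquad n\ge2 .
\]
For $n\ge2$ we have $p(-n\ell)<0$ and $n\ell>\beta$, so every $f_n$ is positive. By
Pringsheim's theorem, a power series with nonnegative coefficients and finite radius
of convergence $\rho$ is singular at $\tau=\rho$. But $f$ is analytic at every
$\tau>0$. The series therefore converges everywhere, and $f\ge f_1e^{-\ell t}$ for all
$t$. This contradicts the polynomial growth of $\gamma_\mu$ as $t\to-\infty$.\qed

\begin{rem}
{\rm For the neuronal coefficients $64|a+b|^3\approx8.8$ and $|b|\approx0.94$, so the
first half of the proof already shows that the singular canard is a single orbit. The
value $\mu(0)=k\alpha\approx0.1239$ conjectured in \cite{JKR08} lies just below the
bound $1/8$.}
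\end{rem}

\section{Discussion}\label{sec-disc}

Proposition~\ref{prop-bound} takes the place of the super-slow manifold and of the
continuation of the attracting and repelling manifolds into the fold region. It rests
on the monotonicity of a primary canard. The sign of $u$ bounds $w$ from above, and
this bounds $u$ on the attracting side. On the repelling side the same role is played
by $r$, whose equation does not contain $w$ and can be integrated backward in time.
The slow manifolds are needed only to ensure that $Y$ is of order one where the canard
enters and leaves $V$.

Two questions are not settled here. The first is whether a broken singular canard can
occur when $a>-b/2$ and $64|a+b|^3<|b|$. It would require two curves in three
dimensional space, $\gamma_\mu$ and a branch of the stable manifold of $P$, to
coincide. We know of no example. Excluding such coincidences can be delicate even in
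the plane, as the related problem studied in \cite{Kristiansen24} shows. The second is
the conjecture of \cite{JKR08} that a family of primary canards exists, satisfies
$\mu(0)=k\alpha$, and marks the transition from MMOs to spiking.

\end{document}
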